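# Information-Directed Sampling for Sparse Linear Bandits: Sharp Rates, Dense Actions and Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Lattimore and Deng (2021) proved a nearly dimension-free $n^{2/3}$ regret bound for information-directed sampling (IDS) in stochastic sparse linear bandits with sparse optimal actions. We show that their policy can have linear regret without that assumption. We repair it by also seeking information about a randomly signed copy of the unknown support. The resulting bound has a better dependence on the sparsity $s$, allows dense optimal actions, and holds when the parameter changes arbitrarily within its support. For $K$ actions in sufficiently high dimension $d$, we determine the minimax regret up to constants. With sparse optimal actions it is $(s\min\{\log K,s\log d\}/C_{\min})^{1/3}n^{2/3}$, capped at $n$, where $C_{\min}$ measures how well the actions explore. For polynomially many actions this improves earlier bounds by a factor of $s^{1/3}$. With dense optimal actions, $5d$ actions are already as hard as arbitrarily many. Both rates are the same for stochastic and adversarial rewards.

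## 1 Introduction

In a sparse linear bandit the mean reward is linear in a $d$-dimensional action, but only $s$ unknown coordinates matter. For general action sets the regret over $n$ rounds is of order $\sqrt{sdn}$, up to logarithms (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). If some distribution over the actions has a second-moment matrix with smallest eigenvalue $C_{\min}>0$, the polynomial dependence on $d$ can be exchanged for an $n^{2/3}$ dependence on the horizon (Hao et al., 2020).

Hao, Lattimore and Deng (2021), henceforth HLD, showed that one policy achieves both behaviours. For $K$ actions, their main theorem bounds the Bayesian regret of IDS by a multiple of

$$
\min\Big\{\sqrt{nd\Delta},\ \big(s^2\Delta/C_{\min}\big)^{1/3}n^{2/3}\Big\},\qquad \Delta=\min\{\log K,\ s\log(3edn/s)\}. \tag{1}
$$

The second term requires an $s$-sparse optimal action. Schwartz et al. (2025) obtained a frequentist analogue under the same assumption, with $s^2\log(edn/s)$ in place of $s^2\Delta$. These results leave three questions. Is the assumption needed? Is $s^2$ the right factor when there are few actions? Must the parameter stay fixed?

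**Contributions.**

- We prove that the IDS policy of HLD can have linear regret when optimal actions are dense, even with $s=2$ and $C_{\min}=1$ (Claim 4.1).
- We give an IDS policy for which $s^2\Delta$ in (1) becomes $s\Delta$. The same policy has regret $O((s^2\log(2ed/s)/\kappa)^{1/3}n^{2/3})$ with no assumption on the optimal actions, where $\kappa\ge C_{\min}$. These bounds hold for arbitrary parameter sequences with a common support (Theorem 5.2), so they give adversarial bounds too (Corollary 5.4).
- We prove lower bounds that match in $s$, $K$ and $C_{\min}$ (Theorem 5.8). The one for dense actions needs only $5d$ actions.
- We give an explicit prior-free algorithm for dense actions and adaptive adversaries (Theorem 6.1).

## 2 Preliminary

The action set $\mathcal A\subset[-1,1]^d$ has $K\ge2$ elements. An environment is a sequence $\theta=(\theta_1,\dots,\theta_n)$ in

$$
\Theta=\Big\{\theta:\ \Big|\bigcup_{t}\operatorname{supp}(\theta_t)\Big|\le s,\quad |\langle a,\theta_t\rangle|\le1\ \text{ for all } a\in\mathcal A,\ t\in[n]\Big\}.
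$$

Let $S$ be the union of the supports, enlarged to size exactly $s$ by a fixed rule. The environment is *stationary* if $\theta_1=\dots=\theta_n$, which is the usual stochastic problem.

In round $t$ the agent draws $A_t$ from a distribution $\pi_t$ determined by the history $\mathcal F_t=(A_1,Y_1,\dots,A_{t-1},Y_{t-1})$. It observes $Y_t=Y_{t,A_t}$, where $Y_{t,a}=\langle a,\theta_t\rangle+\eta_t$ and the $\eta_t$ are independent standard Gaussians. Let $x^*$ maximize $\sum_t\langle a,\theta_t\rangle$, with ties broken first by smallest Euclidean norm and then by a fixed order. The regret is

$$
\mathfrak R_\theta(n;\pi)=\mathbb E\sum_{t=1}^n\langle x^*-A_t,\theta_t\rangle .
$$

The Bayesian regret $\mathfrak{BR}(n;\pi)$ is its average over a known prior on $\Theta$ with bounded support.

**Remark 2.1.** HLD assume $\|\theta_1\|_2\le1$, and their proof treats the largest mean reward as a constant. We make that bound explicit because it cannot be omitted. For example, let the actions be the $d$ rows of a block-diagonal matrix with $s\times s$ Hadamard blocks, and let $\theta_t=x/\sqrt s$ for one uniformly random row $x$. In $n=d/2$ rounds any policy misses $x$ with probability at least $1/2$. Its regret is then at least $d\sqrt s/4$, which exceeds (1) when $s\gg\log d$. If mean rewards are bounded by $R_{\max}\ge1$, rescaling multiplies our upper bounds by $R_{\max}$, since their proofs allow any noise variance at most one.

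**Notation.** We write $\mathbb P_t$, $\mathbb E_t$ and $I_t$ for probability, expectation and mutual information under the posterior given $\mathcal F_t$, and $\mathbb H$ for entropy. For a distribution $\mu$ on $\mathcal A$, let $V(\mu)=\sum_a\mu(a)aa^\top$. We set $\|u\|_V^2=u^\top Vu$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For a power of two $D$, let $\mathbb G_D=\mathbb F_2^{\log_2D}$. Its characters are the $D$ orthogonal sign vectors $j\mapsto(-1)^{h\cdot j}$, $h\in\mathbb G_D$.

## 3 Related work

**Table 1.** Data-poor regret bounds, written as $\Phi^{1/3}n^{2/3}$. Here $L=\min\{\log K,s\log d\}$, and $H_*$ and $\kappa$ are given in Definition 5.1. The lower bounds hold under the conditions of Theorem 5.8.

| | Environment | Optimal actions | $\Phi$ |
|---|---|---|---|
| HLD | stationary, Bayesian | sparse | $s^2\Delta/C_{\min}$ |
| Jang et al. (2022) | stationary | arbitrary | $s^2H_*^2$, up to logarithms |
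| Schwartz et al. (2025) | stationary | sparse | $s^2\log(edn/s)/C_{\min}$ |
| This paper | Bayesian or adversarial | sparse | $sL/C_{\min}$ |
| This paper | Bayesian or adversarial | arbitrary | $s^2\log(2ed/s)/\kappa$ |
| Our lower bound | stationary | sparse | $sL/C_{\min}$ |
| Our lower bound, $K=5d$ | stationary | arbitrary | $s^2\log d/C_{\min}$ |

**Sparse linear bandits.** Hao et al. (2020) proved a lower bound of order $s^{1/3}n^{2/3}$. Jang et al. (2022) raised it to $s^{2/3}n^{2/3}$ and matched it, up to logarithms, by explore-then-commit. Neither lower bound tracks the number of actions. Our constructions borrow a costly coordinate from Hao et al. (2020) and a product of tasks from Lattimore and Szepesvári (2020, §24.3). In the Gaussian sequence model, $r$ spikes are known to be hard to detect among $r^2$ coordinates (see Collier et al., 2017). Lemma B.4 gives a related statement for adaptive measurements.

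**Adversarial sparse bandits.** Jang et al. (2026) study adversarial rewards with a fixed support on the $\ell_2$ and $\ell_\infty$ balls, where they obtain nearly $\sqrt n$ rates. Jin et al. (2024) allow adversarial action sets but keep the parameter fixed. We know of no earlier nearly dimension-free adversarial bound for a general exploratory action set.

**Information-directed sampling.** IDS is due to Russo and Van Roy (2018), and its analysis builds on Russo and Van Roy (2016). Lattimore and György (2021) showed that minimizing the squared information ratio also controls higher powers. Our Lemma 5.5 is a form of their argument. Schwartz et al. (2025) bound a cubic ratio by $O(s/C_{\min})$ for a surrogate of the information about the parameter. The Cauchy–Schwarz step behind that bound also underlies the second term of our theorem.

Learning targets other than the optimal action appear in Dong and Van Roy (2018) and Arumugam and Van Roy (2021). Our new ingredients are the signed-support target and identity (4). The centering in that identity resembles the treatment of abstaining experts by Freund et al. (1997). The passage from Bayesian to adversarial regret follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

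## 4 Is it enough to seek information about the optimal action?

The policy of HLD, which we call $\pi^{\mathrm{IDS}}$, minimizes the squared expected regret divided by the information that the next observation carries about $x^*$. When $x^*$ is dense, many observations together can identify it even though each one alone says almost nothing about it.

**Illustrative example.** Let $D$ be a power of two with $D>2^{14}n^2\log(2D)$, and index the $d=D+1$ coordinates by $\{0\}\cup\mathbb G_D$. Put $M=4n$. Lemma B.2 provides disjoint blocks $B_1,\dots,B_M\subset\mathbb G_D$ of size $\lfloor D/M\rfloor$ on which every nonconstant character is nearly balanced. There are two kinds of actions:

- *probes* $(1,\pm\chi)$, where $\chi$ is a character;
- *arms* $(0,\mathbf 1_{B_x})$, where $x\in[M]$.

The parameter is stationary and equals $-e_0/2+e_J/4$, with $J$ uniform on the union of the blocks. Thus $s=2$, and the uniform distribution over probes shows that $C_{\min}=1$.

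**Failure of the usual target.** Order $\log d$ probes suffice to locate $J$ with constant probability. A single probe, however, has nearly the same law whichever block contains $J$. IDS therefore prefers to try the arms one by one.

**Claim 4.1.** *In this example, $\mathfrak{BR}(n;\pi^{\mathrm{IDS}})\ge n/16$.*

The proof is in Appendix A.1. With the smallest admissible $D$, the policy of the next section has regret $O(n^{2/3}\log^{1/3}(2n))$ on the same example.

## 5 Support-aware information-directed sampling

### 5.1 Design principle

The policy has two learning targets.

**A near-optimal action.** If $\Delta=\log K$, let $X=x^*$. Otherwise let $X$ be the following discretization of $x^*$. For a set $S$ of size $s$, define

$$
\|a\|_S=\sup\Big\{|\langle a,u\rangle|:\ \operatorname{supp}(u)\subset S,\ \max_{a'\in\mathcal A}|\langle a',u\rangle|\le1\Big\}.
$$

Among the actions that equal $x^*$ with positive prior probability, fix a maximal $1/n$-separated subset for each of these seminorms. Let $X$ be a point nearest to $x^*$ in the subset belonging to the true $S$. In both cases,

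$$
\sum_{t=1}^n\langle x^*-X,\theta_t\rangle\le1. \tag{2}
$$

**The signed support.** Define $Z\in\{-1,0,1\}^d$ as follows. Set $Z_j=0$ for $j\notin S$. For $j\in S$, let $Z_j$ be a random sign with mean $X_j$. Given $\theta$, these signs are independent of each other and of the interaction. The agent never observes $Z$, but the prior determines its joint law with $\theta$.

Put $\Lambda=s\log(2ed/s)$, and define the expected regret and the information gain of an action by

$$
\Delta_t(a)=\mathbb E_t\langle X-a,\theta_t\rangle,\qquad
G_t(a)=\frac{I_t(X;Y_{t,a})}{\Delta}+\frac{I_t(Z;Y_{t,a})+\sum_{j=1}^dI_t(Z_j;Y_{t,a})}{\Lambda}.
$$

*Support-aware IDS*, denoted $\pi^{\mathrm{SA}}$, plays an action with $\Delta_t(a)\le0$ if there is one. Otherwise it samples from

$$
\pi_t\in\operatorname*{argmin}_{\pi}\ \frac{(\Delta_t^\top\pi)^2}{G_t^\top\pi}, \tag{3}
$$

where a zero denominator gives the value $+\infty$.

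### 5.2 Regret upper bound

**Definition 5.1 (Exploration constants).** With $\mu$ ranging over distributions on $\mathcal A$, let

$$
C_{\min}=\max_\mu\sigma_{\min}(V(\mu)),\qquad
C_{2s}=\max_\mu\min_{\|u\|_2=1,\ \|u\|_0\le2s}\|u\|^2_{V(\mu)},\qquad
H_*^2=\min_\mu\max_j\,(V(\mu)^{-1})_{jj}.
$$

Set $H_*=\infty$ if $\mathcal A$ does not span $\mathbb R^d$, and let $\kappa=\max\{C_{2s},H_*^{-2}\}$.

The constant $H_*$ is that of Jang et al. (2022). Both $C_{2s}$ and $H_*^{-2}$ are at least $C_{\min}$, and $C_{2s}$ can be positive even when the actions do not span $\mathbb R^d$.

**Theorem 5.2 (Regret of support-aware IDS).** *Fix any action set and any prior on $\Theta$. Let $k$ be any number such that $\|x^*\|_2^2\le k$ almost surely. Then*

$$
\mathfrak{BR}(n;\pi^{\mathrm{SA}})\le1+\min\left\{\sqrt{12nd\Delta},\ \ 6\Big(\frac{k\Delta}{C_{\min}}\Big)^{1/3}n^{2/3},\ \ 12\Big(\frac{s^2\log(2ed/s)}{\kappa}\Big)^{1/3}n^{2/3}\right\}.
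$$

Terms with a zero denominator are read as $+\infty$. The policy does not use $k$, $C_{\min}$ or $\kappa$.

Under the assumption of HLD one may take $k=s$, and the second term improves (1) by a factor of order $s^{1/3}$ for every $K$. The third term needs no assumption on $x^*$ and contains no $\log n$. For an infinite compact action set, run the policy on the values of $X$ together with the supports of the optimal designs. These supports can be taken finite by Carathéodory's theorem, and the proof is unchanged.

The analysis also sharpens the bound for the original policy.

**Corollary 5.3 (Regret of the original IDS).** *For a stationary prior with $\|x^*\|_2^2\le k$, write $\mathcal I=I(x^*;\mathcal F_{n+1})\le\log K$. Then*

$$
\mathfrak{BR}(n;\pi^{\mathrm{IDS}})\le\min\big\{2\sqrt{nd\,\mathcal I},\ 4(k\,\mathcal I/C_{\min})^{1/3}n^{2/3}\big\}.
$$

**Corollary 5.4 (Adversarial regret).** *For every $\mathcal A,n,s,k$ there is a policy $\pi$ such that $\mathfrak R_\theta(n;\pi)$ obeys the bound of Theorem 5.2 for every $\theta\in\Theta$ with $\|x^*\|_2^2\le k$. Taking $k=d$ covers all of $\Theta$.*

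**Proof of Theorem 5.2.** The proof has three steps. The lemmas and the two corollaries are proved in Appendix A. Let $\pi_t^{\mathrm{TS}}$ be the posterior law of $X$, and put $r_t=\Delta_t^\top\pi_t^{\mathrm{TS}}$.

**Step 1: A generic regret bound.**

**Lemma 5.5.** *Run the rule (3) with any nonnegative gain $G_t$. Suppose that $\mathbb E\sum_tG_t^\top\pi_t\le B$, and that in every round*

$$
r_t^2\le\Gamma_2\,G_t^\top\pi_t^{\mathrm{TS}},\qquad r_t^2\le\Gamma_3\max_aG_t(a).
$$

*Then $\mathbb E\sum_t\Delta_t^\top\pi_t\le\min\{\sqrt{\Gamma_2Bn},\ (16\Gamma_3B)^{1/3}n^{2/3}\}$. The first bound does not need the hypothesis on $\Gamma_3$.*

**Step 2: Comparing regret with information.**

**Lemma 5.6.** *For support-aware IDS one may take $\Gamma_2=4d\Delta$ and $\Gamma_3=\min\{4k\Delta/C_{\min},\ 32s\Lambda/\kappa\}$.*

The difficulty is that $r_t=\mathbb E_t\langle X,\theta_t-\mathbb E_t\theta_t\rangle$ pairs two vectors that may both be dense. We show that $X$ can be replaced by a sparse vector without changing this expectation. With $w_j=\mathbb E_t[X_j\mid Z_j=0]$,

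$$
r_t=\mathbb E_t\langle v,\ \theta_t-\mathbb E_t\theta_t\rangle,\qquad v_j=Z_j-w_j|Z_j|. \tag{4}
$$

Given the history, $v$ is a function of $Z$. It has at most $s$ nonzero entries, each in $[-2,2]$, so it can play the role of a sparse optimal action.

**Step 3: Bounding the total information.**

**Lemma 5.7.** *We have $\mathbb H(X)\le\Delta$ and $\mathbb H(Z)\le\sum_j\mathbb H(Z_j)\le\Lambda$. Consequently $\mathbb E\sum_tG_t^\top\pi_t\le3$.*

By (2), the Bayesian regret is at most $1+\mathbb E\sum_t\Delta_t^\top\pi_t$. The three lemmas give the theorem, since $192^{1/3}<6$ and $1536^{1/3}<12$. ∎

### 5.3 Regret lower bounds

Consider all action sets with at most $K$ actions and $C_{\min}\ge c$, and all stationary priors on $\Theta$ under which $x^*$ is $k$-sparse. Let $\mathfrak R^*$ be the supremum of $\inf_\pi\mathfrak{BR}(n;\pi)$ over these instances.

**Theorem 5.8.** *There is an absolute constant $C$ for which the following holds. Let $2\le s\le k\le d$, $d\ge Cs$, $K\ge5d$ and $0<c\le1$, and put $L=\min\{\log K,s\log d\}$.*

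*(i) For every $n$,*

$$
\mathfrak R^*\gtrsim\min\Big\{n,\ \sqrt{ndL/\log d},\ \big(sL/(c\log d)\big)^{1/3}n^{2/3}\Big\}.
$$

*If in addition $d\ge n^3$, then:*

*(ii) $\mathfrak R^*\gtrsim\min\{n,\ (sL/c)^{1/3}n^{2/3}\}$;*

*(iii) $\mathfrak R^*\gtrsim\min\{n,\ (s^2\log d/c)^{1/3}n^{2/3}\}$ whenever $k\ge\sqrt d$;*

*(iv) $\mathfrak R^*\gtrsim(\log d)^{-1}\min\{n,\ (\min\{kL,s^2\}/c)^{1/3}n^{2/3}\}$ for every $k$.*

The proof is in Appendix A.6. Combine it with Theorem 5.2 and the trivial bound $2n$. For $d\ge n^3$, under the conditions above, we obtain

$$
\mathfrak R^*\asymp
\begin{cases}
\min\big\{n,\ (s\min\{\log K,s\log d\}/c)^{1/3}n^{2/3}\big\}, & k=s,\\[2pt]
\min\big\{n,\ (s^2\log d/c)^{1/3}n^{2/3}\big\}, & k\ge\sqrt d.
\end{cases}
$$

By Corollary 5.4 these are also the adversarial minimax rates. Part (iv) shows that Theorem 5.2 is tight up to logarithms for intermediate $k$ in this regime. Part (i) shows that for $k=s$ it is tight up to logarithms at every horizon.

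## 6 Computational methods

Support-aware IDS needs posterior computations, and Corollary 5.4 is not constructive. The centering in (4) also yields an explicit algorithm.

Consider variables $q_a$ and $y_{aj}$, for $a\in\mathcal A$ and $j\in[d]$, that satisfy

$$
\sum_aq_a=1,\qquad0\le y_{aj}\le q_a,\qquad\sum_jy_{aj}=s\,q_a. \tag{5}
$$

One can think of $y_{aj}$ as the probability that $a$ is optimal and $j\in S$. Map $(q,y)$ to $u\in[0,1]^{2d}$ by

$$
u_{j,\sigma}=\sum_ay_{aj}\,\frac{1+\sigma a_j}{2},\qquad\sigma\in\{-1,1\}.
$$

Let $F(u)=\sum_{j,\sigma}u_{j,\sigma}\log u_{j,\sigma}$. Let $\mu$ attain $H_*$, and write $V=V(\mu)$.

**Algorithm 1** (exploration rate $\gamma$, learning rate $\lambda$). In each round $t$:

1. Choose $(q,y)$ satisfying (5) whose image $u_t$ maximizes $\lambda\sum_{i<t}\langle u,\hat z_i\rangle-F(u)$.
2. Set $w_{tj}=\sum_a(q_a-y_{aj})a_j\big/\sum_a(q_a-y_{aj})$, with $0/0=0$.
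3. With probability $1-\gamma$, play $A_t\sim q$ and set $\hat\theta_t=0$. Otherwise play $A_t\sim\mu$ and set $\hat\theta_t=\gamma^{-1}V^{-1}A_tY_t$.
4. Set $\hat z_{t,j,\sigma}=(\sigma-w_{tj})\,\hat\theta_{tj}\,\mathbf 1\{|\hat\theta_{tj}|\le1/(2\lambda)\}$.

Step 1 is a convex program with $O(Kd)$ variables and linear constraints. It does not enumerate supports.

**Theorem 6.1.** *Suppose $\mathcal A$ spans $\mathbb R^d$. An adversary fixes $S$ with $|S|=s$, and then chooses each $\theta_t$ as a function of $\mathcal F_t$, with support in $S$ and $\max_a|\langle a,\theta_t\rangle|\le1$. Put $\ell=\log(2d/s)$, $\gamma=\min\{1,(s^2H_*^2\ell/n)^{1/3}\}$ and $\lambda=\sqrt{\gamma\ell/(24nH_*^2)}$. Then, for every $x\in\mathcal A$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=1}^n\langle x-A_t,\theta_t\rangle\le12\,(s^2H_*^2\ell)^{1/3}n^{2/3}.
$$

The proof is in Appendix A.7.

## 7 Conclusion

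Adding the signed support to the learning target lets IDS handle dense optimal actions and changing parameters at the optimal data-poor rate. Having few actions lowers that rate when the optimal actions are sparse, and need not lower it when they are dense.

Two gaps remain. For $s<k<\sqrt d$, our data-poor bounds match only up to logarithms. For few actions and dense optimal actions, we have not determined the minimax regret at all horizons between the data-poor and data-rich regimes.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- D. Arumugam and B. Van Roy (2021). The value of information when deciding what to learn. *NeurIPS*.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- O. Collier, L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*.
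- S. Dong and B. Van Roy (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. *STOC*.
- B. Hao, T. Lattimore and W. Deng (2021). Information directed sampling for sparse linear bandits. arXiv:2105.14267.
- B. Hao, T. Lattimore and M. Wang (2020). High-dimensional sparse linear bandits. *NeurIPS*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- K. Jang, N. P. Tran and N. Cesa-Bianchi (2026). Sparse linear bandits with fixed sparsity support: adversarial and stochastic regimes. *AISTATS*, PMLR 300.
- K. Jang, C. Zhang and K.-S. Jun (2022). PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*.
- T. Jin, K. Jang and N. Cesa-Bianchi (2024). Sparsity-agnostic linear bandits with adaptive adversaries. *NeurIPS*.
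- T. Lattimore and A. György (2021). Mirror descent and the information ratio. *COLT*.
- T. Lattimore and C. Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- D. Russo and B. Van Roy (2018). Learning to optimize via information-directed sampling. *Operations Research*.
- L. Schwartz, H. Flynn and G. Neu (2025). Sparse optimistic information directed sampling. *NeurIPS*. arXiv:2510.24234.
- M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics*.

## A Proofs

### A.1 Proof of Claim 4.1

Let $T$ be the first round in which some arm has posterior probability greater than $1/2$ of being optimal. We show by induction that IDS plays no probe before round $T$.

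Suppose $t<T$ and only arms have been played. Given the history and the optimal block, $J$ is still uniform on that block. A probe with a constant character carries no information. For any other probe, data processing and Lemma B.2 give

$$
I_t(x^*;Y_{t,a})\le I_t(x^*;\chi(J))\le\beta^2\le\frac{8M\log(2D)}{D}<\frac1{128M}.
$$

The second inequality holds because a sign with mean $\delta$ has relative entropy at most $\delta^2$ from a fair sign.

The most likely arm has probability $p\in[1/M,1/2]$. By Lemma B.1 its information gain is at least $p(1-p)/64\ge1/(128M)$. Every arm has expected regret in $[1/8,1/4]$, and every probe has regret at least $1/2$. Moving mass from a probe to the most likely arm therefore strictly lowers the information ratio. This completes the induction.

Now consider the policy that follows IDS before round $T$ and plays the most likely arm from then on. It plays only arms, so it sees pure noise until it first plays $x^*$. Hence it plays $x^*$ within $n$ rounds with probability at most $n/M=1/4$. By the definition of $T$, this probability is at least $\mathbb P(T\le n)/2$. Thus $\mathbb P(T>n)\ge1/2$, and the regret of IDS is at least $\sum_{t\le n}\mathbb P(T>t)/8\ge n/16$. ∎

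### A.2 Proof of Lemma 5.5

Write $\alpha_t=\Delta_t^\top\pi_t$ and $g_t=G_t^\top\pi_t$. We claim that

$$
\alpha_t\le\min\{(\Gamma_2g_t)^{1/2},\ (16\Gamma_3g_t)^{1/3}\}. \tag{6}
$$

This is immediate if some $\Delta_t(a)\le0$. Otherwise $r_t>0$, and $\pi_t^{\mathrm{TS}}$ has ratio at most $\Gamma_2$. So the minimum in (3) is attained, $g_t>0$, and $\alpha_t^2\le\Gamma_2g_t$.

For any distribution $q$, the logarithm of the ratio has nonnegative derivative at $\pi_t$ in the direction $q-\pi_t$. That is,

$$
\frac{2\Delta_t^\top q}{\alpha_t}\ge1+\frac{G_t^\top q}{g_t}.
$$

Taking $q=\pi_t^{\mathrm{TS}}$ gives $\alpha_t\le2r_t$. Taking a point mass and using $\Delta_t(a)\le2$ gives $G_t(a)\le4g_t/\alpha_t$. Therefore

$$
\alpha_t^2\le4r_t^2\le4\Gamma_3\max_aG_t(a)\le16\Gamma_3g_t/\alpha_t,
$$

which proves (6). Sum over $t$, take expectations and apply Jensen's inequality. ∎

### A.3 Proof of Lemma 5.6

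Fix $t$ and put $\bar\theta=\mathbb E_t\theta_t$. For a target $W$, let $\delta_W=\mathbb E_t[\theta_t\mid W]-\bar\theta$. Averaging Lemma B.1 over $a\sim\mu$ gives

$$
\mathbb E_t\|\delta_W\|_{V(\mu)}^2\le4\sum_a\mu(a)I_t(W;Y_{t,a}). \tag{7}
$$

By the definition of $\pi_t^{\mathrm{TS}}$, we have $r_t=\mathbb E_t\langle X,\theta_t-\bar\theta\rangle=\mathbb E_t\langle X,\delta_X\rangle$.

**Step 1: Bounds through $X$.** Let $\Sigma=\mathbb E_tXX^\top=V(\pi_t^{\mathrm{TS}})$, with pseudo-inverse $\Sigma^+$. Almost surely $X$ lies in the range of $\Sigma$. By Cauchy–Schwarz and (7),

$$
r_t^2\le\mathbb E_t\|X\|_{\Sigma^+}^2\;\mathbb E_t\|\delta_X\|_\Sigma^2\le4d\Delta\;G_t^\top\pi_t^{\mathrm{TS}}.
$$

If $\mu$ attains $C_{\min}$, then likewise

$$
r_t^2\le k\,\mathbb E_t\|\delta_X\|_2^2\le\frac{k}{C_{\min}}\mathbb E_t\|\delta_X\|_{V(\mu)}^2\le\frac{4k\Delta}{C_{\min}}\max_aG_t(a).
$$

**Step 2: Proof of (4).** Set $w_j=0$ if $\mathbb P_t(Z_j=0)=0$. Since $w_j$ is determined by the history,

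$$
r_t=\sum_j\mathbb E_t\big[(X_j-w_j)(\theta_{tj}-\bar\theta_j)\big].
$$

On the event $\{Z_j=0\}=\{j\notin S\}$, the second factor is the constant $-\bar\theta_j$ and the first has conditional mean zero. This event therefore contributes nothing, and

$$
r_t=\sum_j\mathbb E_t\big[\mathbf 1\{j\in S\}(X_j-w_j)(\theta_{tj}-\bar\theta_j)\big].
$$

Given $\theta$, the vector $Z$ is independent of the history. Hence $\mathbb E_t[v_j\mid\theta]=\mathbf 1\{j\in S\}(X_j-w_j)$, and (4) follows. Since $|w_j|\le1$, we also have $\|v\|_2^2\le4s$.

**Step 3: The bound through $Z$.** Let $Z'$ be an independent copy of $Z$ under the posterior, and let $\delta_{Z'}$ be the corresponding copy of $\delta_Z$. It has mean zero, and $v$ is a function of $Z$, so (4) gives $r_t=\mathbb E_t\langle v,\delta_Z-\delta_{Z'}\rangle$.

The vector $\mathbb E_t[\theta_t\mid Z]$ is supported on $\operatorname{supp}(Z)$. Thus $\delta_Z-\delta_{Z'}$ is $2s$-sparse. If $\mu$ attains $C_{2s}$, then

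$$
r_t^2\le4s\,\mathbb E_t\|\delta_Z-\delta_{Z'}\|_2^2
\le\frac{4s}{C_{2s}}\mathbb E_t\|\delta_Z-\delta_{Z'}\|_{V(\mu)}^2
=\frac{8s}{C_{2s}}\mathbb E_t\|\delta_Z\|_{V(\mu)}^2
\le\frac{32s\Lambda}{C_{2s}}\max_aG_t(a).
$$

**Step 4: The bound through the coordinates of $Z$.** Each $v_j$ is a function of $Z_j$ alone, so $r_t=\sum_j\mathbb E_t[v_j\,(\delta_{Z_j})_j]$. If $\mu$ attains $H_*$, then $u_j^2\le H_*^2\|u\|_{V(\mu)}^2$ for every $u$ and $j$. Consequently

$$
r_t^2\le\mathbb E_t\|v\|_2^2\,\sum_j\mathbb E_t(\delta_{Z_j})_j^2
\le4sH_*^2\sum_j\mathbb E_t\|\delta_{Z_j}\|_{V(\mu)}^2
\le16sH_*^2\Lambda\max_aG_t(a).
$$

Steps 3 and 4 together give the constant $32s\Lambda/\kappa$. ∎

### A.4 Proof of Lemma 5.7

If $\Delta=\log K$, then $\mathbb H(X)\le\Delta$ is clear. Otherwise, note that $\|\cdot\|_S$ is a norm on the span of the actions restricted to $S$. This space has dimension at most $s$, and the restricted actions lie in its unit ball. By comparison of volumes, a $1/n$-separated subset has at most $(1+2n)^s$ points. Hence $X$ takes at most $\binom ds(3n)^s\le e^\Delta$ values.

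Let $p_j=\mathbb P(j\in S)$, so that $\sum_jp_j=s$, and let $h$ be the binary entropy. By concavity,

$$
\mathbb H(Z)\le\sum_j\mathbb H(Z_j)\le\sum_j\big(h(p_j)+p_j\log2\big)\le d\,h(s/d)+s\log2\le\Lambda.
$$

Given $\mathcal F_t$, the action $A_t$ is independent of $(\theta,Z)$. For each target $W$ the chain rule therefore gives

$$
\mathbb E\sum_t\sum_a\pi_t(a)I_t(W;Y_{t,a})=I(W;\mathcal F_{n+1})\le\mathbb H(W).
$$

Apply this to $X$, to $Z$ and to each $Z_j$. ∎

### A.5 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, take $X=x^*$ and $G_t(a)=I_t(x^*;Y_{t,a})$. Step 1 of Appendix A.3 gives $\Gamma_2=4d$ and $\Gamma_3=4k/C_{\min}$. The chain rule gives $B=\mathcal I$. Now apply Lemma 5.5.

For Corollary 5.4, represent a policy by the functions

$$
q_t(a_{1:t};y_{1:t-1})=\prod_{i\le t}\pi_i(a_i\mid a_{1:i-1},y_{1:i-1}).
$$

They satisfy $q_0=1$, $q_t\ge0$ and $\sum_{a_t}q_t=q_{t-1}$. Conversely, any family satisfying these constraints almost everywhere defines a policy by taking ratios. Such families form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces. For fixed $\theta$, the regret is a finite sum of integrals of the $q_t$ against multiples of Gaussian densities. It is therefore affine and weak-* continuous.

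Let $U$ be the bound in Theorem 5.2, and take finitely many environments with $\|x^*\|_2^2\le k$. Sion's (1958) theorem allows min and max to be exchanged for a function that is affine and continuous in each argument on a product of compact convex sets. Applied to policies and priors, it gives one policy with regret at most $U$ in all these environments. So the closed sets $\{q:\mathfrak R_\theta\le U\}$ have the finite intersection property. By compactness they have a common point. ∎

### A.6 Proof of Theorem 5.8

Let $m_0=\min\{s-1,\lfloor\log(K/5)/\log d\rfloor\}$. Then $m_0\ge1$ and $m_0\asymp L/\log d$. By enlarging $C$, we may assume that $d$ and $d/s$ exceed any given absolute constant.

**Step 1: A common construction.** Fix an integer $1\le m\le m_0$ and a number $0<R\le n/4$, and put $g=R/(nm)$.

Set aside one coordinate, called the *cost coordinate*. Let $d'$ be the least power of two with $d'\ge d-1$. Label the other coordinates by the binary expansions of $0,\dots,d-2$, viewed in $\mathbb G_{d'}$. The *probes* are the vectors $(1,\pm\sqrt c\,\chi)$, where the first entry is the cost coordinate and $\chi$ is a character restricted to these labels. There are at most $4d$ probes. A uniform sign and character give second-moment matrix $\operatorname{diag}(1,cI)$, so $C_{\min}\ge c$.

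Let $D$ be the largest power of two with $mD\le d-1$, so that $D\ge d/(4m)$. Split the first $mD$ labels into $m$ consecutive groups, each identified with $\mathbb G_D$ through its low-order bits. On each group, a probe equals $\pm\sqrt c$ times a character of $\mathbb G_D$.

We will specify $M\le D$ *arms* $a_1,\dots,a_M\in\{-1,0,1\}^{\mathbb G_D}$, each with $b$ nonzero entries. A *plain action* places one arm in each group and is zero elsewhere. The total number of actions is at most $4d+d^m\le K$.

The parameter equals $-1/2$ on the cost coordinate. Independently for each group $i$, draw $x_i$ uniformly from $[M]$. On that group the parameter is a vector $\vartheta_i$, specified below, with

$$
\|\vartheta_i\|_1=g,\qquad\langle a_x,\vartheta_i\rangle=g\,\mathbf 1\{x=x_i\}. \tag{8}
$$

All remaining coordinates are zero. Probes have mean reward in $[-3/4,-1/4]$. The optimal action is plain and $mb$-sparse, with mean reward $mg\le1/4$.

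**Step 2: Reduction to one group.** Fix a policy. Let $N$ be the number of probes played, and $T_i$ the number of plain actions played that use arm $x_i$ in group $i$. The regret is at least

$$
\mathbb E\Big[\frac N4+g\sum_i(n-T_i)\Big]=\frac1m\sum_i\mathbb E\Big[\frac N4+\frac Rn(n-T_i)\Big].
$$

Put $\tau=\lceil\min\{n/2,g^{-2}\}\rceil$. Let $E_i$ be the event that, within the horizon, arm $x_i$ is used in group $i$ for the $\tau$-th time while at most $R$ probes have been played. Outside $E_i$, either $N>R$ or $T_i<n/2$. So the regret is at least $R/8$ if $\mathbb P(E_i)\le1/2$ for all $i$.

Fix $i$. Let $\mathbb Q$ be the law obtained by deleting the contribution of group $i$ from the rewards of plain actions. Stop the interaction after the $\tau$-th use of $x_i$, just before probe number $\lfloor R\rfloor+1$, or at the horizon, whichever comes first. Since $g^2\tau\le2$, Lemma B.3 gives $\mathbb P(E_i)^2\le e^2\mathbb Q(E_i)$. Thus

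$$
\mathbb Q(E_i)\le\tfrac1{32}\ \text{ for all } i\quad\Longrightarrow\quad\mathfrak{BR}(n;\pi)\ge R/8. \tag{9}
$$

If the history is independent of the uniform variable $x_i$ under some law $\mathbb Q_0$, Markov's inequality gives

$$
\mathbb Q_0(E_i)\le\frac n{M\tau}\le\frac{\max\{2,ng^2\}}M. \tag{10}
$$

**Step 3: Sparse optimal actions.** Take $m=m_0$. Let $b$ be the largest power of four with $mb\le s-1$, so that $mb\ge s/8$ and $b\le D$.

Split $\mathbb G_D$ into cosets of $\mathbb G_b$. Write the elements of $\mathbb G_b$ as pairs $(y,z)$ of equal length, and let $f(y,z)=(-1)^{y\cdot z}$, the standard bent function. Summing first over $y$ shows that $f$ has inner product $\pm\sqrt b$ with every character of $\mathbb G_b$.

The arms are the vectors that equal $f\psi$ on one coset and zero elsewhere, where $\psi$ is a character of $\mathbb G_b$. There are $M=D$ of them and they are orthogonal. Each has inner product $\pm\sqrt b$ with every character of $\mathbb G_D$. Set $\vartheta_i=(g/b)a_{x_i}$. Then (8) holds, and both the parameter and the optimal action are $s$-sparse.

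Let $\mathbb Q_0$ delete group $i$ from all rewards. Under $\mathbb Q$, this group contributes $\pm g\sqrt{c/b}$ to each probe. Lemma B.3 and (10) give

$$
\mathbb Q(E_i)^2\le\exp\Big(\frac{cRg^2}b\Big)\frac{\max\{2,ng^2\}}D
\le\exp\Big(\frac{8cR^3}{n^2ms}\Big)\max\Big\{\frac{8m}d,\ \frac{4R^2}{nmd}\Big\}. \tag{11}
$$

For (i), take $R$ to be a small absolute multiple of $\min\{n,\sqrt{nmd},(ms/c)^{1/3}n^{2/3}\}$. Then (11) is at most $2^{-10}$, and (9) applies.

For (ii), note that $\mathfrak R^*$ is nondecreasing in $s$, and that the minimum in (ii) already equals $n$ at $s=n+1$. We may therefore assume $s\le n+1$, so $m\le n\le d^{1/3}$. The maximum in (11) is then at most $8d^{-2/3}$. Take $R$ to be a small multiple of $\min\{n,(ms\log d/c)^{1/3}n^{2/3}\}$, so that the exponential is at most $d^{1/3}$. Then (9) applies, and $m\log d\asymp L$ gives (ii).

**Step 4: Dense optimal actions.** Let $r$ and $b$ be positive integers with $mr\le s-1$, $mb\le k$ and $b\le D$. Take the $M=\lfloor D/b\rfloor$ blocks of Lemma B.2, and set

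$$
a_x=\mathbf 1_{B_x},\qquad\vartheta_i=\frac gr\sum_{l=1}^re_{J_l},
$$

where $J_1,\dots,J_r$ are independent and uniform on $B_{x_i}$, drawn separately for each group. Then (8) holds, the parameter is $s$-sparse and the optimal action is $k$-sparse.

Obtain $\mathbb Q_0$ from $\mathbb Q$ by making the $J_l$ of group $i$ uniform on all of $\mathbb G_D$. Under $\mathbb Q_0$ the history is independent of $x_i$.

Pass from $\mathbb Q$ to $\mathbb Q_0$ by changing the law of one $J_l$ at a time. At each step, condition on all other latent variables, including $x_i$. The remaining index affects only the probes, through the term $\pm\varepsilon\chi(J_l)$ with $\varepsilon=\sqrt c\,g/r$. The other terms and the sign are known given the conditioning, so they can be removed. The event $E_i$ depends on at most $R$ probes. Applying Lemma B.4 at each of the $r$ steps gives, for every even $p$,

$$
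\mathbb Q(E_i)\le\frac{\max\{2,ng^2\}}M+2rD^{1/p}\sqrt{\frac{\log(2D)}b}\,\exp\Big(\frac{p\,cR^3}{2(nmr)^2}\Big). \tag{12}
$$

For (iii), monotonicity lets us assume $s\le\lceil\sqrt n\rceil+1$, where the claimed minimum already equals $n$. Take $m=1$, $r=s-1\le2d^{1/6}$, $b=\lfloor\sqrt d\rfloor$ and $p=24$. Let $R$ be a small multiple of $\min\{n,(s^2\log d/c)^{1/3}n^{2/3}\}$, so that the exponential in (12) is at most $d^{1/48}$. The two terms of (12) are then $O(d^{-1/6})$ and $O(d^{-1/48}\sqrt{\log d})$. Hence (9) applies.

For (iv), we may assume $s\le n+1$ as before. Take $m=m_0$, and let $C_1$ be a large absolute constant. If $k<C_1m\log d$, then $kL\le C_1sL\log d$ and (ii) implies the claim. Otherwise put

$$
r=\min\left\{\Big\lfloor\frac{s-1}m\Big\rfloor,\ \Big\lfloor\sqrt{\frac k{C_1m\log d}}\Big\rfloor,\ \Big\lceil\frac{\sqrt n}m\Big\rceil\right\},\qquad b=\lfloor C_1r^2\log d\rfloor,\qquad p=2\lceil\log d\rceil.
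$$

Since $m\le n$, we have $mr^2\le4n$. Hence $b\le D$ for large $d$, and the first term of (12) is $O(C_1n^2\log d/d)=O(C_1d^{-1/3}\log d)$.

Let $R$ be a small multiple of $\min\{n,((nmr)^2/(c\log d))^{1/3}\}$. The exponential in (12) and the factor $D^{1/p}$ are then bounded, so the second term is $O(C_1^{-1/2})$. Choosing first $C_1$ and then $C$ large makes (9) apply. Finally, $(mr)^2\gtrsim\min\{s^2,\ kL/\log^2d,\ n\}$, which gives (iv). ∎

### A.7 Proof of Theorem 6.1

If $\gamma=1$, the claimed bound exceeds $2n$, so assume $\gamma<1$. Let $\mathcal U$ be the image of the polytope (5). Every $u\in\mathcal U$ has $\|u\|_1=s$ and $-s\ell\le F(u)\le0$. Let $u^*\in\mathcal U$ correspond to $q_x=1$ and $y_{xj}=\mathbf 1\{j\in S\}$.

**Step 1: The centering identity.** Let $z_{t,j,\sigma}=(\sigma-w_{tj})\theta_{tj}$, and let $\bar a_t=\sum_aq_aa$ for the $q$ chosen in round $t$. Because $\theta_t$ is supported on $S$,

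$$
\langle u^*,z_t\rangle=\sum_{j\in S}(x_j-w_{tj})\theta_{tj}=\langle x-w_t,\theta_t\rangle.
$$

The choice of $w_t$ gives $\sum_a(q_a-y_{aj})(a_j-w_{tj})=0$ for every $j$. Hence

$$
\langle u_t,z_t\rangle=\sum_{j,a}y_{aj}(a_j-w_{tj})\theta_{tj}=\langle\bar a_t-w_t,\theta_t\rangle.
$$

Thus $\langle u^*-u_t,z_t\rangle=\langle x-\bar a_t,\theta_t\rangle$. Exploration adds at most $2\gamma$ to the expected regret of each round.

**Step 2: The estimates.** Put $\nu=2H_*^2/\gamma$. Then $\mathbb E_t\hat\theta_t=\theta_t$ and $\mathbb E_t\hat\theta_{tj}^2\le2(V^{-1})_{jj}/\gamma\le\nu$. Truncation at $1/(2\lambda)$ changes the mean of $\hat\theta_{tj}$ by at most $2\lambda\nu$. Therefore

$$
\|\lambda\hat z_t\|_\infty\le1,\qquad\|\mathbb E_t\hat z_t-z_t\|_\infty\le4\lambda\nu,\qquad\mathbb E_t\hat z_{t,j,\sigma}^2\le4\nu.
$$

**Step 3: The standard potential argument.** Discard any coordinate that vanishes on all of $\mathcal U$. Then $u_t$ has positive entries. Let $\Psi(\xi)=\max_{u\in\mathcal U}\{\langle u,\xi\rangle-F(u)\}$ and $\xi_t=\lambda\sum_{i<t}\hat z_i$. Let $D_F$ be the Bregman divergence of $F$. First-order optimality of $u_t$ gives

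$$
\Psi(\xi_{t+1})-\Psi(\xi_t)\le\sup_{u\ge0}\{\lambda\langle u,\hat z_t\rangle-D_F(u,u_t)\}
=\sum_iu_{ti}(e^{\lambda\hat z_{ti}}-1)
\le\lambda\langle u_t,\hat z_t\rangle+\lambda^2\sum_iu_{ti}\hat z_{ti}^2.
$$

Also $\Psi(0)\le s\ell$ and $\Psi(\xi_{n+1})\ge\langle u^*,\xi_{n+1}\rangle$. Summing over $t$ and taking expectations,

$$
\mathbb E\sum_t\langle u^*-u_t,\hat z_t\rangle\le\frac{s\ell}\lambda+4\lambda\nu sn.
$$

Since $\|u^*-u_t\|_1\le2s$, replacing $\hat z_t$ by $z_t$ costs at most $8\lambda\nu sn$. The regret is therefore at most

$$
2\gamma n+\frac{s\ell}\lambda+\frac{24\lambda snH_*^2}\gamma=(2+2\sqrt{24})\,\gamma n\le12\gamma n.\qquad∎
$$

## B Supporting lemmas

The first three lemmas are standard, and we include their short proofs.

**Lemma B.1 (Information and variance).** *For any finite-valued target $W$ independent of the noise,*

$$
I_t(W;Y_{t,a})\ge\tfrac14\,\mathbb E_t\big\langle a,\ \mathbb E_t[\theta_t\mid W]-\mathbb E_t\theta_t\big\rangle^2.
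$$

*Proof.* Hoeffding's lemma and the Gaussian noise give $\log\mathbb E_t\exp(\lambda(Y_{t,a}-\mathbb E_tY_{t,a}))\le\lambda^2$ for all $\lambda$. By the Donsker–Varadhan inequality, a law whose mean differs by $\delta$ has relative entropy at least $\sup_\lambda(\lambda\delta-\lambda^2)=\delta^2/4$ from the posterior law of $Y_{t,a}$. Apply this to the conditional law given $W$, and average. ∎

**Lemma B.2 (Balanced blocks).** *For every integer $1\le b\le D$ there are $\lfloor D/b\rfloor$ disjoint sets $B_x\subset\mathbb G_D$ of size $b$ such that, for every $x$ and every nonconstant character $\chi$,*

$$
\Big|\frac1b\sum_{j\in B_x}\chi(j)\Big|\le\beta:=2\sqrt{\frac{\log(2D)}b}.
$$

*Proof.* Cut a uniformly random ordering of $\mathbb G_D$ into blocks. By Hoeffding's (1963) inequality for sampling without replacement, a given pair $(x,\chi)$ fails with probability at most $2e^{-b\beta^2/2}=1/(2D^2)$. There are at most $D^2$ pairs. ∎

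**Lemma B.3 (Change of measure).** *Let $\mathbb P$ and $\mathbb Q$ describe interactions with the same latent variables, the same policy and standard Gaussian noise. Suppose their mean rewards in round $t$ differ by $\delta_t$. Let $T\le n$ be a stopping time, which may use the latent variables and the next action, such that $\sum_{t\le T}\delta_t^2\le A$ always. Then every event $E$ determined at time $T$ satisfies $\mathbb P(E)^2\le e^A\,\mathbb Q(E)$.*

*Proof.* The likelihood ratio is $\mathcal L=\exp\sum_{t\le T}(\delta_t\eta_t-\delta_t^2/2)$, where $\eta_t$ is the noise under $\mathbb Q$. Then $\mathcal L^2\le e^A\exp\sum_{t\le T}(2\delta_t\eta_t-2\delta_t^2)$, and the last exponential has $\mathbb Q$-mean one. Apply Cauchy–Schwarz to $\mathbb P(E)=\mathbb E_{\mathbb Q}[\mathcal L\mathbf 1_E]$. ∎

**Lemma B.4 (Adaptive probes cannot detect a balanced block).** *Let $B$ be one of the blocks of Lemma B.2. A randomized procedure adaptively chooses characters $\chi_1,\dots,\chi_N$ and observes $Y_t=\varepsilon\chi_t(J)+\eta_t$. Consider the laws of its transcript when $J$ is uniform on $B$ and when $J$ is uniform on $\mathbb G_D$. For every even $p\ge2$, their total variation distance is at most $D^{1/p}\beta\,e^{pN\varepsilon^2/2}$.*

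*Proof.* Let $\varphi_\pm$ be the densities of $N(\pm\varepsilon,1)$, and let $\bar\varphi=(\varphi_++\varphi_-)/2$. All expectations below are under the reference law in which the procedure receives independent observations from $\bar\varphi$. Put $\zeta_t=\tanh(\varepsilon Y_t)$. The likelihood ratio of the transcript given $J=j$ is $\prod_t(1+\chi_t(j)\zeta_t)$.

Let $\omega$ be the difference of the two laws of $J$. For each character $\chi$, define

$$
W_t(\chi)=\sum_j\omega(j)\chi(j)\prod_{i\le t}(1+\chi_i(j)\zeta_i).
$$

The total variation distance is $\frac12\mathbb E|W_N(\mathbf 1)|$. We have $|W_0(\chi)|\le\beta$ for all $\chi$, and

$$
W_t(\chi)=W_{t-1}(\chi)+\zeta_tW_{t-1}(\chi\chi_t).
$$

The variable $\zeta_t$ is symmetric and independent of $\chi_t$ and the past. Multiplication by $\chi_t$ permutes the characters. Expanding the $p$-th power and applying Hölder's inequality gives

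$$
\mathbb E\sum_\chi W_t(\chi)^p
=\sum_{i\text{ even}}\binom pi\mathbb E[\zeta_t^i]\;\mathbb E\sum_\chi W_{t-1}(\chi)^{p-i}W_{t-1}(\chi\chi_t)^i
\le\mathbb E[(1+\zeta_t)^p]\;\mathbb E\sum_\chi W_{t-1}(\chi)^p.
$$

Since $\bar\varphi\ge\sqrt{\varphi_+\varphi_-}$,

$$
\mathbb E(1+\zeta_t)^p=\int\varphi_+^p\,\bar\varphi^{1-p}\le\int\varphi_+^{(p+1)/2}\varphi_-^{(1-p)/2}=e^{(p^2-1)\varepsilon^2/2}.
$$

Iterating gives $\mathbb E\,W_N(\mathbf 1)^p\le D\beta^pe^{p^2N\varepsilon^2/2}$. The claim follows by taking $p$-th roots and applying Jensen's inequality. ∎
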